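\documentclass{article}

\usepackage{amsfonts,amsmath}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{{\mathbf 1}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A short energy proof of height convergence\\ for a linearized water-tank observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Auroux and Bonnabel designed an observer for the shallow water equations whose correction terms are convolutions with Gaussian kernels. Their main theorem states that the height error, linearized around a fluid at rest in a square tank, tends to zero in the energy norm. We give a short proof of this theorem for all finite-energy solutions, under the Dirichlet condition of the original proof. It rests on Plancherel's formula and one differential inequality, and uses no eigenvalues, Riesz bases, semigroups or compactness. It applies whether the error is continued outside the tank by odd reflection or by zero. For continuation by zero, a few more lines based on Rellich's theorem cover impermeable walls and bounded Lipschitz tanks.
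\end{abstract}

\section{Introduction}

Satellites measure the height of the sea surface, but they do not measure the currents. A model for the resulting estimation problem is a tank of shallow water whose surface is observed at every point. For this model, Auroux and Bonnabel \cite{AB} introduced an observer which is invariant under rotations and translations, the output error being smoothed by Gaussian kernels before it is fed back. Their Theorem~1 asserts that the linearized height error converges strongly to zero. The difficulty comes from the smoothing: the error obeys a wave equation whose damping is arbitrarily weak at high frequencies.

The proof in \cite{AB} is spectral. It computes the eigenvalues of the generator, separates oscillating from overdamped modes, and uses the eigenvectors as a Riesz basis. It then invokes an expansion theorem from \cite{KL} and estimates the tail of the series. Any argument which follows the sine modes one by one, however streamlined, needs these modes to be eigenfunctions of the convolutions. This is so if functions are continued by odd reflection, but not if the integrals are truncated at the walls, as they are in the definition of the observer.

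Two general methods are also available for weakly damped waves. Both start by constructing a semigroup. LaSalle's invariance principle \cite{DS,Haraux} then requires precompact orbits and the identification of their limit sets. The theorem of Arendt--Batty and Lyubich--V\~u \cite{ArB,LV} requires a study of the spectrum on the imaginary axis. See \cite{DP,Waurick} for recent stability results of spectral type.

The main contribution of this paper is a proof which needs none of these tools. By Plancherel's formula, the kinetic energy is at most a large multiple of the dissipation plus an arbitrarily small multiple of a higher energy. We insert this bound in the derivative of one Lyapunov function and integrate once. A second contribution comes almost for free: since the operators involved need not commute, the proof covers truncated convolutions and the physical condition at the walls.

The ingredients are classical, and we claim only their combination. Adding the cross term $\int uu_t$ to the energy is a standard device, see e.g.\ \cite{HZ}. The closest argument known to us is that of Haraux and Jendoubi \cite[Section 7]{HJ}. For the coupled systems of \cite{ACK}, they integrate a Lyapunov inequality with a loss of one derivative, and conclude by monotonicity. Our interpolation inequality is of Ehrling's type \cite{Ehrling}. B\'egout and Soria \cite{BS} derive related inequalities from pointwise comparisons of weights, including exponentially small ones, and combine them with observability estimates to obtain decay rates. No observability estimate is needed here.

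Section \ref{sec:main} recalls the observer, states the theorem, proves it and extends it. The whole proof is in subsection \ref{sec:proof}. Section \ref{sec:ccl} contains some final comments. The appendix, which the proof does not use, shows that another conceivable reading of the error equation would make the theorem false.

\section{Water-tank observer and its convergence}\label{sec:main}

\subsection{Model and observer}

The tank is the square $\Omega=(0,L)^2$. The height $h$ and the horizontal velocity $v$ of the fluid satisfy the Saint-Venant equations
$$
h_t=-\nabla\cdot(hv),\qquad v_t=-(v\cdot\nabla)v-g\nabla h,
$$
where $g>0$. From the measurement of $h$, the observer of \cite{AB} computes
\begin{align*}
\hat h_t&=-\nabla\cdot(\hat h\hat v)+\varphi_h*(h-\hat h),\\
\hat v_t&=-(\hat v\cdot\nabla)\hat v-g\nabla\hat h+\varphi_v*\nabla(h-\hat h),
\end{align*}
with the kernels
\begin{equation}\label{eq:kernels}
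\varphi_h(x)=\beta_h e^{-\alpha_h\abs{x}^2},\qquad
\varphi_v(x)=\beta_v e^{-\alpha_v\abs{x}^2},\qquad x\in\RR^2.
\end{equation}
A function on $\Omega$ must be continued to the plane before it is convolved. We treat two conventions together:
\begin{itemize}
\item[(Z)] continuation by zero, which is prescribed in \cite[Section 2.3]{AB};
\item[(P)] continuation as an odd, $2L$-periodic function of each variable. This is implicit in \cite[Section 2.5]{AB}, where convolution multiplies the sine coefficients.
\end{itemize}

\subsection{Convergence of the linearized error}

To first order around the rest state $(h,v)=(\bar h,0)$, with $\bar h>0$ constant, the errors $\tilde h=\hat h-h$ and $\tilde v=\hat v-v$ satisfy
\begin{equation}\label{eq:system}
\tilde h_t=-\bar h\,\nabla\cdot\tilde v-\varphi_h*\tilde h,\qquad
\tilde v_t=-g\nabla\tilde h-\varphi_v*\nabla\tilde h.
\end{equation}
Hence $u=\tilde h$ solves
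\begin{equation}\label{eq:wave}
u_{tt}=g\bar h\,\Delta u+\bar h\,\varphi_v*\Delta u-\varphi_h*u_t.
\end{equation}
Here, as in the derivation in \cite{AB}, the term $\varphi_v*\Delta u$ is $\nabla\cdot(\varphi_v*\nabla u)$.

We adopt the boundary condition $u=0$ and the class of solutions of \cite[Section 2.5]{AB}. Let $V=H^1_0(\Omega)$, and let $(\cdot,\cdot)$ and $\norm{\cdot}$ be the scalar product and norm of the real space $L^2(\Omega)$. Both continuations of an element of $V$ are locally $H^1$, and derivatives under a convolution act on the continued function. Set
$$
a(w,z)=g\bar h\,(\nabla w,\nabla z)+\bar h\,(\varphi_v*\nabla w,\nabla z),\qquad
b(w,z)=(\varphi_h*w,z),
$$
and write $a(w)=a(w,w)$ and $b(w)=b(w,w)$. A \emph{solution} of \eqref{eq:wave} is a function $u\in C(\RR^+;V)\cap C^1(\RR^+;L^2(\Omega))$, where $\RR^+=[0,\infty)$, such that
\begin{equation}\label{eq:weak}
\frac{d}{dt}(u_t,z)+a(u,z)+b(u_t,z)=0\qquad\text{for all }z\in V.
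\end{equation}

\begin{thm}\label{thm}
Let the kernels be given by \eqref{eq:kernels} with $\alpha_h,\alpha_v,\beta_h,\beta_v>0$. Under either convention {\rm(Z)} or {\rm(P)}, every solution $u$ of \eqref{eq:wave} in the above sense satisfies
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}\int_\Omega\left(\abs{\nabla u(t)}^2+\abs{u_t(t)}^2\right)=0.
\end{equation}
\end{thm}

This is Theorem 1 of \cite{AB}. The four gains are arbitrary, and the initial error need only have finite energy.

\subsection{Proof of Theorem \ref{thm}}\label{sec:proof}

The kernels and the domain enter only through the following lemma.

\begin{lem}\label{lem}
The forms $a$ and $b$ are symmetric and continuous, on $V$ and $L^2(\Omega)$ respectively, with $a(w)\ge g\bar h\norm{\nabla w}^2$ and $b(w)\ge0$. For each $\varepsilon\in(0,1]$ there is $C\ge1$ such that
\begin{equation}\label{eq:key}
\norm{w}^2\le\varepsilon\,a(w)+C\,b(w)\qquad\text{for all }w\in V.
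\end{equation}
\end{lem}

\paragraph{Proof of the lemma}
The Fourier transforms of the kernels,
$$
\Phi_j(\xi)=\frac{\pi\beta_j}{\alpha_j}\,e^{-\abs{\xi}^2/(4\alpha_j)},\qquad j=h,v,
$$
are positive and bounded. Let $\widehat w$ be the Fourier transform of the continuation of $w$, normalized so that $\norm w^2=\int\abs{\widehat w}^2d\xi$. Plancherel's formula gives
$$
a(w,z)=\int\bar h\,(g+\Phi_v)\abs{\xi}^2\,\widehat w\,\overline{\widehat z}\,d\xi,\qquad
b(w,z)=\int\Phi_h\,\widehat w\,\overline{\widehat z}\,d\xi.
$$
(In case (P), read Fourier coefficients and sums over $\xi\in\frac{\pi}{L}{\mathbb Z}^2$. The products which define $a$ and $b$ are even in each variable, so their integrals over $\Omega$ are one quarter of those over a period cell.) The first assertion follows.

Now choose $C\ge1$ such that $C\Phi_h\ge1$ on the disc $\varepsilon g\bar h\abs{\xi}^2\le1$. Then $1\le\varepsilon g\bar h\abs{\xi}^2+C\Phi_h(\xi)$ for every $\xi$. Multiplying by $\abs{\widehat w}^2$ and integrating gives \eqref{eq:key}.

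\paragraph{Solutions which are smooth in time}
Define the energy of a solution by
$$
E_u=\norm{u_t}^2+a(u).
$$
Since $a(u)\ge g\bar h\norm{\nabla u}^2$, it suffices to prove that $E_u(t)\to0$. Suppose first that $u\in C^\infty(\RR^+;V)$. At each time we may take $z=u_t$ and $z=u$ in the equation $(u_{tt},z)+a(u,z)+b(u_t,z)=0$. This gives
\begin{equation}\label{eq:identities}
E_u'=-2b(u_t),\qquad
\frac{d}{dt}\Big[(u,u_t)+\tfrac12b(u)\Big]=2\norm{u_t}^2-E_u.
\end{equation}
Thus $E_u$ is non-increasing. So is $E_{u_t}$, because $u_t$ is also a smooth solution.

Fix $\varepsilon$ and $C$ as in Lemma \ref{lem}, and let
$$
W=CE_u+(u,u_t)+\tfrac12b(u).
$$
Inequality \eqref{eq:key} applied to $u$ shows that $W\ge0$, since
$$
\abs{(u,u_t)}\le\frac C2\norm{u_t}^2+\frac1{2C}\norm u^2\le\frac C2E_u+\frac12b(u).
$$
The same inequality applied to $u_t$, together with \eqref{eq:identities}, shows that
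$$
W'+E_u=2\big(\norm{u_t}^2-Cb(u_t)\big)\le2\varepsilon\,a(u_t)\le2\varepsilon E_{u_t}(0).
$$
Integrating over $[0,T]$, we obtain
\begin{equation}\label{eq:estimate}
E_u(T)\le\frac1T\int_0^TE_u\,dt\le\frac{W(0)}{T}+2\varepsilon E_{u_t}(0).
\end{equation}
Letting $T\to\infty$ and then $\varepsilon\to0$ proves that $E_u(T)\to0$.

\paragraph{General solutions}
Let $u$ be any solution. Take $\rho\in C_c^\infty(0,1)$ with integral $1$, and for $\delta>0$ set
$$
u^\delta(t)=\int_0^1\rho(s)\,u(t+\delta s)\,ds.
$$
Then $u^\delta\in C^\infty(\RR^+;V)$, and $u^\delta$ is a solution because \eqref{eq:weak} is linear and autonomous. By the continuity of $u$ and $u_t$, for each $t$ we have $u^\delta(t)\to u(t)$ in $V$ and $u^\delta_t(t)\to u_t(t)$ in $L^2(\Omega)$ as $\delta\to0$. Hence $E_u=\lim E_{u^\delta}$ is non-increasing. This holds for every solution, and in particular for $u-u^\delta$. Therefore
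$$
E_u(t)\le2E_{u^\delta}(t)+2E_{u-u^\delta}(t)\le2E_{u^\delta}(t)+2E_{u-u^\delta}(0).
$$
On the right, the first term tends to zero as $t\to\infty$ for fixed $\delta$, and the second tends to zero with $\delta$. This proves Theorem \ref{thm}.

\subsection{Other walls, tanks and kernels}

The condition satisfied at an impermeable wall is $\tilde v\cdot\mathbf n=0$, rather than $\tilde h=0$. Suppose that it holds and that the convolution integrals in \eqref{eq:system} are restricted to $\Omega$. The first equation of \eqref{eq:system} then gives
$$
(u_t,z)=\bar h\,(\tilde v,\nabla z)-b(u,z)\qquad\text{for all }z\in H^1(\Omega).
$$
Differentiating in time and using the second equation, we find \eqref{eq:weak} with $V=H^1(\Omega)$. The next statement includes this case.

\begin{prop}\label{prop}
Let $\Omega\subset\RR^2$ be a bounded Lipschitz domain, and let $V$ be $H^1_0(\Omega)$ or $H^1(\Omega)$. Let $\varphi_h$ and $\varphi_v$ be real, even, integrable kernels whose Fourier transforms satisfy $\Phi_v\ge0$ and $\Phi_h>0$ almost everywhere. Define $a$ and $b$ with the convolution integrals restricted to $\Omega$. Then \eqref{eq:limit} holds for every $u\in C(\RR^+;V)\cap C^1(\RR^+;L^2(\Omega))$ satisfying \eqref{eq:weak}.
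\end{prop}

Only Lemma \ref{lem} has to be checked again. Apply Plancherel's formula to $w$ and to the components of $\nabla w$, each continued by zero. This gives the first assertion of the lemma, and shows that $b(w)>0$ for every non-zero $w\in L^2(\Omega)$.

For \eqref{eq:key} we follow the usual proof of Ehrling's lemma. If it failed for some $\varepsilon$, there would be $w_n\in V$ with
$$
1=\norm{w_n}^2>\varepsilon\,a(w_n)+n\,b(w_n).
$$
This sequence is bounded in $H^1(\Omega)$, which is compactly embedded in $L^2(\Omega)$ by Rellich's theorem. A subsequence therefore converges in $L^2(\Omega)$ to some $w$ with $\norm w=1$ and $b(w)=0$. This contradiction proves the proposition.

\section{Conclusion}\label{sec:ccl}

The convergence of the linearized height error follows from the two identities \eqref{eq:identities} and the inequality \eqref{eq:key}. The error equation never has to be solved. We end with two comments.
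\begin{enumerate}
\item In the setting of Theorem \ref{thm}, the constant in \eqref{eq:key} can be taken to be
$$
C=1+\frac{\alpha_h}{\pi\beta_h}\exp\frac1{4\alpha_hg\bar h\varepsilon}.
$$
For large $T$, the choice $\varepsilon=1/(2\alpha_hg\bar h\ln T)$ makes $W(0)=O(\sqrt T)$. Thus \eqref{eq:estimate} also gives the rate $E_u(T)=O(1/\ln T)$ for solutions in $C^\infty(\RR^+;V)$.
\item The theorem concerns the height. A comment which follows it in \cite{AB} extends the conclusion to $\tilde v$, but this does not hold without a further assumption. Indeed, for any $\psi\in C_c^\infty(\Omega)$, the pair $\tilde h=0$, $\tilde v=(-\partial_2\psi,\partial_1\psi)$ is a steady solution of \eqref{eq:system}. What Theorem \ref{thm} does give, by Poincar\'e's inequality and the first equation of \eqref{eq:system}, is $\nabla\cdot\tilde v\to0$ in $L^2(\Omega)$.
\end{enumerate}

\appendix
\section{On the meaning of the term $\varphi_v*\Delta u$}

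Under convention (Z), one might think of continuing $\Delta u$ by zero instead of $u$. This drops a boundary integral from $\nabla\cdot(\varphi_v*\nabla u)$, so the resulting equation is not the one derived from \eqref{eq:system}. We show that it has growing solutions for some positive gains. The theorem therefore cannot be read in this way.

Take $g=\bar h=1$ and $L=\pi$, and move the origin to the centre of $\Omega$. Let
$$
K_\alpha w(x)=\int_\Omega e^{-\alpha\abs{x-y}^2}w(y)\,dy,\qquad M=(I+\beta_vK_{\alpha_v})^{-1}.
$$
Since $K_\alpha\ge0$ on $L^2(\Omega)$, we have $\norm M\le1$. Let $G$ be the inverse of $-\Delta$ with the Dirichlet condition, and let $\one$ be the constant function $1$. The equation in question is
\begin{equation}\label{eq:other}
u_{tt}=(I+\beta_vK_{\alpha_v})\Delta u-\beta_hK_{\alpha_h}u_t,\qquad u|_{\partial\Omega}=0.
\end{equation}

We first choose $\alpha_v$ and $\beta_v$ so that $(GM\one,\one)<0$. Let $\alpha_v=\alpha\to0$ and $\beta_v=\alpha^{-3/2}$. Set $\gamma=e^{-\alpha\abs x^2}$ and $Qw=(w,\gamma)\gamma$. On even functions, $K_\alpha$ has the kernel $\gamma(x)\gamma(y)\cosh(2\alpha\,x\cdot y)$, so $K_\alpha=Q+O(\alpha^2)$ in operator norm. On these functions the resolvent identity gives
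$$
M=\big(I+O(\alpha^{1/2})\big)M_0,\qquad
M_0=(I+\beta_vQ)^{-1}=I-\frac{\beta_vQ}{1+\beta_v\norm\gamma^2}.
$$
Now $\one=\gamma+\alpha\abs x^2+O(\alpha^2)$ and $M_0\gamma=O(\alpha^{3/2})$. Moreover $M_0$ tends to the operator which subtracts the mean. Hence $\alpha^{-1}M\one\to\abs x^2-\pi^2/6$ in $L^2(\Omega)$. Expanding in the Dirichlet eigenfunctions of the square, we find
$$
\alpha^{-1}(GM\one,\one)\to\frac{128}{\pi^2}\sum_{p,q\ \mathrm{odd}}\frac{c_p}{q^2(p^2+q^2)},\qquad
c_p=\frac{\pi^2}{6p^2}-\frac2{p^4},
$$
with $p,q\ge1$. We have $\sum_{p\ \mathrm{odd}}c_p=0$, and $c_p>0$ for $p\ge3$. So for each $q$,
$$
\sum_{p\ \mathrm{odd}}\frac{c_p}{p^2+q^2}<\sum_{p\ \mathrm{odd}}\frac{c_p}{1+q^2}=0.
$$
The limit is negative, and we fix $\alpha$ so small that $(GM\one,\one)<0$.

Next, $u=e^{\lambda t}w$ solves \eqref{eq:other} if $w$ is an eigenvector of
$$
S=(I+\lambda^2GM)^{-1}GMK_{\alpha_h}
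$$
for the eigenvalue $-1/(\lambda\beta_h)$. The operator $S$ is norm-continuous in $(\lambda,\alpha_h)$ near $(0,0)$. At that point it is the rank-one operator $w\mapsto(w,\one)GM\one$, which has the simple negative eigenvalue $(GM\one,\one)$. An isolated, algebraically simple eigenvalue persists under perturbations of small norm, as the only point of the spectrum in a small disc \cite[Chapter IV, \S3]{Kato}. It remains real here because $S$ is real. Thus for small $\lambda,\alpha_h>0$, the operator $S$ has an eigenvalue $\mu<0$. With $\beta_h=-1/(\lambda\mu)>0$, equation \eqref{eq:other} has an exponentially growing solution.

\end{document}
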